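# On the Limits of Local Spectral Methods for Nonlinear Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Local spectral methods unfold a flat manifold by computing the bottom eigenvectors of a sparse matrix. Those designed to recover isometric coordinates, such as Local Tangent Space Alignment (LTSA) and Hessian LLE, are built from smoothers that reproduce affine functions of local coordinates. We determine the worst-case accuracy of this whole class. On noiseless samples from an isometrically embedded cube, every method in the class has worst-case error at least of order $h$, the bandwidth, however its weights are chosen. LTSA attains this rate, so it is minimax optimal within the class. The minimax rate over all algorithms is $h^2$. With a bounded number of neighbors, the class therefore needs the square of the optimal sample size. When local distances carry a relative error $\epsilon$ and the domain has small holes, the sharp rate for the class is $\min(1,\epsilon/h)$, however large the sample, while a convex program achieves $\epsilon$. The lower bounds come from data on which an incorrect coordinate function is exactly affine in every neighborhood.

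## 1. Introduction

Nonlinear dimensionality reduction has many algorithms and few ways to rank them. The standard test is a flat sheet, possibly with holes, rolled up in a higher-dimensional space. Among sparse eigenvector methods, LTSA (Zhang & Zha, 2004) tends to flatten it best. Could a better choice of local weights improve on LTSA? And how much accuracy is lost by posing the problem as an eigenproblem at all?

Ting & Jordan (2018) supplied the language for these questions. They observed that the matrix of a local spectral method measures the bias of a linear smoother. Zeroth-order smoothers give Laplacian Eigenmaps (Belkin & Niyogi, 2003) and Diffusion Maps (Coifman & Lafon, 2006), whose Neumann boundary condition excludes isometric coordinates. Smoothers that reproduce affine functions avoid this defect. We call the resulting methods *first-order*. They include LTSA, Hessian LLE (Donoho & Grimes, 2003), the local linear regression Laplacian (Cheng & Wu, 2013), and the tangent space variants of LLE (Roweis & Saul, 2000; Goldberg & Ritov, 2008).

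Ting and Jordan argued that LTSA is the best of the classical methods of this kind. Their comparison concerns limit operators and treats the local coordinates as exact. With exact local coordinates, however, every first-order method has the true coordinates in its null space. The accuracy of such a method depends on how it propagates errors in the local coordinates.

We find the best worst-case accuracy that any first-order method can have, including methods not yet proposed. Table 1 summarizes the results. The class amplifies local errors by a factor $1/h$, no choice of weights avoids this, and LTSA loses nothing more.

| Data | Every first-order method | LTSA | Convex program |
|---|---|---|---|
| Noiseless cube, curvature $\kappa\le1$ | $\gtrsim\kappa^2h$ | $\lesssim\kappa^2h$ | $\lesssim\kappa^2h^2$ |
| Local distances with error $\epsilon$, small holes | $\gtrsim\min(1,\epsilon/h)$ | $\lesssim\epsilon/h$ | $\lesssim\epsilon$ |
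| Noiseless, small holes, $\kappa\le1/h$ | $\gtrsim\min(1,\kappa^2h)$ | $\lesssim\kappa^2h$ | $\lesssim\kappa^2h^2$ |

*Table 1. Worst-case error at bandwidth $h$, measured modulo affine maps.*

The lower bounds rest on two observations. First, a very small change in local distances can make a curved function exactly affine in every local chart. That function is then a null vector of all first-order methods at once. Second, any small change in local distances can be produced by an exactly flat manifold of bounded curvature, up to terms that do not affect local principal components.

Exact recovery from exact charts is the subject of affine rigidity (Singer, 2008; Gortler et al., 2013). Huo & Smith (2009) and Zha & Zhang (2009) give perturbation analyses of LTSA, and our upper bound for LTSA is an argument of that type. Wu & Wu (2018, 2023) study the limit operator of LLE. The closest negative result is that of Goldberg et al. (2008), who show that methods with normalized output can fail on elongated domains. Javanmard & Montanari (2013) show that one semidefinite relaxation has worst-case error $\min(1,\epsilon/h^2)$, up to powers of the degree. Arias-Castro & Chau (2020) show that the unrestricted minimax rate on convex domains is the square of the covering radius of the sample. We know of no earlier bound separating a class of spectral methods from that rate.

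## 2. Preliminaries

### 2.1 Assumptions

Fix $m\ge2$ and let $Q=[-1,1]^m$. We also use a perforated cube $Q_h$. Put $\ell=1/\lfloor1/(30h)\rfloor$ and tile the $(z_1,z_2)$-plane by the squares $\ell\mathbb Z^2+[0,\ell]^2$. The *hole* of a tile is the open concentric square of side $\ell/2$. Then $Q_h$ is the set of $z\in Q$ for which $(z_1,z_2)$ lies in no hole.

Let $\Omega$ be $Q$ or $Q_h$. A *design* is a set of $n$ points $z_1,\dots,z_n\in\Omega$, and we put $k=nh^m$. The design is *regular* if:

- every ball of radius $h/(40\sqrt m)$ centered in $\Omega$ contains at least $k/C_0$ design points;
- every ball of radius $2h$ contains at most $C_0k$ design points.

Here $C_0$ is a fixed constant, large in terms of $m$. An independent uniform sample is regular with high probability once $k\ge C\log n$. All constants $c,C$ depend only on $m$ and $C_0$, and $h$ is always smaller than such a constant.

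We consider two kinds of data.

**Local distances with error $\epsilon$.** We observe neighborhoods satisfying
$$\{j:|z_j-z_i|\le h\}\subset\mathcal N_i\subset\{j:|z_j-z_i|\le2h\}.$$
For pairs that share a neighborhood we observe symmetric numbers $D_{jl}$, with $D_{jj}=0$ and
$$\big|D_{jl}-|z_j-z_l|^2\big|\le\epsilon h^2.\tag{1}$$

**Point clouds with curvature $\kappa$.** We observe $X_i=\phi(z_i)$, where $\phi:Q\to\mathbb R^d$ is smooth, $\nabla\phi^T\nabla\phi=I$, and $|\partial_v^2\phi|\le\kappa$ for all unit vectors $v$. To exclude short circuits, we assume $|\phi(z)-\phi(z')|>h$ whenever $|z-z'|>2h$. We take $\mathcal N_i=\{j:|X_j-X_i|\le h\}$ and $D_{jl}=|X_j-X_l|^2$.

The second model is a case of the first, with $\epsilon=22\kappa^2h^2$. Indeed, the image $\gamma$ of a unit-speed segment of length $r\le4h$ satisfies $\gamma'(s)\cdot\gamma'(t)\ge1-\kappa^2(s-t)^2/2$. Its squared chord therefore lies between $r^2-\kappa^2r^4/12$ and $r^2$.

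### 2.2 Local coordinates

Let $\Pi$ be the centering matrix and put $G_i=-\frac12\Pi D_{\mathcal N_i}\Pi$. Let $U_i$ and $\Lambda_i$ hold its top $m$ eigenvectors and eigenvalues. The local coordinates $t_{ij}$, $j\in\mathcal N_i$, are the rows of $U_i\Lambda_i^{1/2}$. For a point cloud they are the usual local PCA scores. Let $\mathcal T_i\subset\mathbb R^{\mathcal N_i}$ be the span of the constant vector and the columns of $U_i$.

### 2.3 First-order methods

A vector $f\in\mathbb R^n$ is *locally affine* if $f_{\mathcal N_i}\in\mathcal T_i$ for every $i$. A matrix $L$ with $n$ columns is *first-order* if $Lf=0$ for every locally affine $f$. Its output is the span $\hat{\mathcal A}$ of the bottom $m+1$ eigenvectors of $L^TL$. When $L$ is positive semidefinite, these are the bottom eigenvectors of $L$.

The LTSA matrix is the sum of the orthogonal projections onto the spaces $\mathcal T_i^\perp\subset\mathbb R^{\mathcal N_i}$. Hessian LLE sums projections onto subspaces of these. The bias matrix of any local polynomial regression of degree at least one in the $t_{ij}$ is also first-order. The definition asks for no symmetry, boundedness or eigengap. The weights may depend on all the data, and even on the true coordinates.

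Write $\|f\|^2=n^{-1}\sum_jf_j^2$, and let $\mathcal A\subset\mathbb R^n$ be the space of affine functions of the true coordinates. We measure error by
$$\operatorname{err}=\max_{0\ne f\in\hat{\mathcal A}}\operatorname{dist}(f,\mathcal A)/\|f\|,$$
the sine of the largest principal angle between the two spaces. Affine distortions, including those caused by normalizing the output, cost nothing. If ties leave $\hat{\mathcal A}$ undetermined, $\operatorname{err}(L)$ refers to the worst choice.

A null vector of $L$ lies in every output when $\dim\ker L\le m+1$, and in some output otherwise. So for every first-order $L$ and every nonzero locally affine $f$,
$$\operatorname{err}(L)\ge\operatorname{dist}(f,\mathcal A)/\|f\|.\tag{2}$$

## 3. Analysis of first-order methods

### 3.1 Noiseless data on a cube

Our first theorem needs no noise, no holes and no intrinsic curvature.

**Theorem 1.** *Let $0<\kappa\le1$ and let $K\ge K_0(m)$ be an integer. There is a regular design in $Q$, with $n\asymp(K/h)^m$ and covering radius $O(n^{-1/m})$, and a point cloud on it with curvature $\kappa$ in dimension $d\le CK^{4m}$, such that every first-order matrix $L$ satisfies*
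$$\operatorname{err}(L)\ge c\,\kappa^2h\,K^{-m-12}.$$

Taking $K=K_0$ gives error $c\kappa^2h$ in a fixed ambient dimension. In general the neighborhoods have about $K^m$ points. With $n^{o(1)}$ neighbors, the error is thus at least $\kappa^2n^{-1/m-o(1)}$.

The proof is in Appendix C. We bend a lattice slightly, as one bends a plate. Its first coordinate becomes a curved function $f$ of the true position. In local distances, this curvature appears only as a slow widening of transversal distances along the gradient of $f$. Local PCA senses the widening only through a regression slope.

We place two nearby points at each lattice site, so that they share a neighborhood. On this design, a slowly varying function can be altered by a small sawtooth so that its regression slope vanishes in every interior neighborhood. This hides the widening exactly. Near the boundary we make the neighborhoods exactly flat. Finally, we pass a flat manifold through the resulting configuration.

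### 3.2 Domains with holes

Holes remove the need for a special design.

**Theorem 2.** *For every regular design in $Q_h$ and every $\epsilon>0$, there are local distances with error $\epsilon$ that have the following properties.*

1. *On each ball $B(z_i,2h)$, they are exactly the squared distances of a configuration in $\mathbb R^m$.*
2. *For every choice of neighborhoods, every first-order matrix $L$ satisfies*
$$\operatorname{err}(L)\ge c\min(1,\epsilon/h).$$

The theorem applies to random samples, and the bound does not decay with $n$. By the first property, no neighborhood reveals that anything is wrong. The conclusion therefore holds for every way of estimating local coordinates that is exact on flat data. This includes weighted PCA and PCA centered at the base point, as used by Ting and Jordan. It also holds for LLE without regularization, whose weights reproduce affine functions of a flat neighborhood.

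The false coordinate is the distance to a remote point. Its level sets are curved, so there is no matching second coordinate on the plane. We move the obstruction into the holes, where no neighborhood sees it. Each hole acts as a dislocation, and the mechanism is the one by which dislocations bend a crystal at small strain (Nye, 1953). Details are in Appendix D.

The construction transfers to noiseless point clouds of large curvature.

**Corollary 3.** *Suppose a regular design in $Q_h$ has all mutual distances at least $h/K$, where $K\ge1$, and let $0<\kappa\le1/h$. There is a point cloud on this design with curvature $\kappa$ for which every first-order matrix satisfies*
$$\operatorname{err}(L)\ge c\min\big(1,\kappa^2hK^{-m-4}\big).$$

## 4. Optimality of LTSA

LTSA matches all three lower bounds when $K$ is bounded.

**Theorem 4.** *For any regular design in $Q$ or $Q_h$, and any local distances with error $\epsilon$, LTSA satisfies $\operatorname{err}\le C\epsilon/h$. For point clouds, $\operatorname{err}\le C\kappa^2h$.*

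A true coordinate has local residuals of size $\epsilon h$. By a second-order Poincaré inequality, a function at unit distance from $\mathcal A$ has residuals of size at least $h^2$. The bound is the ratio of the two. Appendix E gives the proof.

## 5. An alternate construction

First-order methods require a coordinate to be locally affine, but they ignore that its slope should be one. Restoring this information removes the factor $1/h$.

Let $\mathcal F$ be the set of $f\in\mathbb R^n$ such that, for every $i$, there are $s_i\in\mathbb R$ and $\xi_i\in\mathbb R^m$ with
$$|\xi_i|\le1,\qquad|f_j-s_i-\xi_i\cdot t_{ij}|\le C_1\epsilon h\quad(j\in\mathcal N_i).$$
Here $C_1$ is a sufficiently large constant. Following the dual description of distance by Lipschitz functions, put
$$\hat d_{jl}=\max_{f\in\mathcal F}(f_j-f_l).$$
Each maximum is a second-order cone program. Classical scaling of $(\hat d_{jl}^{\,2})$ gives points $\hat z_j\in\mathbb R^m$, and we let $\hat{\mathcal A}$ be the space of their affine functions.

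**Theorem 5.** *For any regular design in $Q$ or $Q_h$, and any local distances with error $\epsilon\le c$, there is a Euclidean isometry $\Theta$ with*
$$\max_j|\hat z_j-\Theta(z_j)|\le C\epsilon.$$
*Moreover, $\operatorname{err}\le C\epsilon$.*

This attains the information bound noted by Javanmard & Montanari (2013). For point clouds it gives the rate $h^2$, which Arias-Castro & Chau (2020) obtained by surface reconstruction. We can now compare the class with all algorithms.

**Corollary 6.** *Let $0<\kappa\le1$, and take suprema over point clouds with curvature $\kappa$ on regular designs in $Q$. Then*
$$\inf_{\text{first-order methods}}\sup\operatorname{err}\asymp\kappa^2h,\qquad\inf_{\text{all methods}}\sup\operatorname{err}\asymp\kappa^2h^2,$$
*and LTSA attains the first rate.*

With a bounded number of neighbors, $h\asymp n^{-1/m}$. Reaching error $t$ then takes $n\asymp(\kappa^2/t)^m$ points with the best first-order method, against $n\asymp(\kappa^2/t)^{m/2}$ in general. By Corollary 3, the same gap appears at a fixed small error for tightly curved sheets with holes. The sample sizes are then $\kappa^{2m}$ and $\kappa^m$.

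## 6. Discussion

These results give a precise sense in which LTSA is the best method of its kind. They also show that no change of smoother can improve its worst-case rate. Faster rates require something beyond affine alignment of the same local charts, such as the slope constraint of Section 5.

The lower bounds are worst-case statements. In Theorem 1 the design depends on the bandwidth and the embedding depends on the design. A fixed manifold with independent samples may admit faster rates. The point cloud bounds weaken polynomially as the number of neighbors grows, although Theorem 2 does not. Ridge-regularized LLE is not first-order, and we do not treat procedures that select or recombine more than $m+1$ eigenvectors using metric information.

## References

Arias-Castro, E. and Chau, P. A. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478, 2020.

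Arias-Castro, E., Javanmard, A., and Pelletier, B. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR*, 21, 2020.

Belkin, M. and Niyogi, P. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Computation*, 15, 2003.

Cheng, M.-Y. and Wu, H.-T. Local linear regression on manifolds and its geometric interpretation. *JASA*, 108, 2013.

Coifman, R. and Lafon, S. Diffusion maps. *Applied and Computational Harmonic Analysis*, 21, 2006.

Donoho, D. and Grimes, C. Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data. *PNAS*, 100, 2003.

Goldberg, Y. and Ritov, Y. LLE with low-dimensional neighborhood representation. arXiv:0808.0780, 2008.

Goldberg, Y., Zakai, A., Kushnir, D., and Ritov, Y. Manifold learning: The price of normalization. *JMLR*, 9, 2008.

Gortler, S., Gotsman, C., Liu, L., and Thurston, D. On affine rigidity. *Journal of Computational Geometry*, 4, 2013.

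Huo, X. and Smith, A. Matrix perturbation analysis of local tangent space alignment. *Linear Algebra and its Applications*, 430, 2009.

Javanmard, A. and Montanari, A. Localization from incomplete noisy distance measurements. *Foundations of Computational Mathematics*, 13, 2013.

Nash, J. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 1954.

Nye, J. F. Some geometrical relations in dislocated crystals. *Acta Metallurgica*, 1, 1953.

Roweis, S. and Saul, L. Nonlinear dimensionality reduction by locally linear embedding. *Science*, 290, 2000.

Singer, A. A remark on global positioning from local distances. *PNAS*, 105, 2008.

Ting, D. and Jordan, M. I. On nonlinear dimensionality reduction, linear smoothing and autoencoding. arXiv:1803.02432, 2018.

Wu, H.-T. and Wu, N. Think globally, fit locally under the manifold setup. *Annals of Statistics*, 46, 2018.

Wu, H.-T. and Wu, N. When locally linear embedding hits boundary. *JMLR*, 24, 2023.

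Zha, H. and Zhang, Z. Spectral properties of the alignment matrices in manifold learning. *SIAM Review*, 51, 2009.

Zhang, Z. and Zha, H. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM Journal on Scientific Computing*, 26, 2004.

# Appendices

## A. Regular designs and local coordinates

For an affine function $a$ and $q\in\Omega$, put $\|a\|_q^2=a(q)^2+h^2|\nabla a|^2$. On a regular design,
$$\sum_{j:\,|z_j-q|\le h/8}a(z_j)^2\ge ck\|a\|_q^2.\tag{3}$$
To see this, choose signs so that the $m$ points $q\pm(h/10)e_b$ lie in $\Omega$. Let $M$ be the maximum of $|a|$ over these points and $q$. Then $|\nabla a|\le20\sqrt mM/h$. Hence $|a|\ge M/2$ within distance $h/(40\sqrt m)$ of the maximizer, and regularity gives (3).

Let $\mathcal G$ be a maximal $h/32$-separated subset of $\Omega$. For $q\in\mathcal G$, put $B_q=\{j:|z_j-q|\le h/4\}$. These sets cover the design and have size $\asymp k$. Also, $B_q\subset\mathcal N_i$ for every $i\in B_q$. Since $30h\le\ell\le31h$, the balls $B(q,8h)$ cover $Q$, with bounded overlap.

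Comparing a Lipschitz function $g$ on $B(q,8h)$ with its values on $B_q$, and summing over $q$, gives
$$\int_Qg^2\le C\|g\|^2+Ch^2\operatorname{Lip}(g)^2.\tag{4}$$
For affine $a$ we have $\int_Qa^2\ge c|\nabla a|^2$, so (4) implies
$$|\nabla a|\le C\|a\|.\tag{5}$$
By (5), the least squares affine fit to $g$ on the design has slope at most $C\operatorname{Lip}(g)$. Applying (4) to the residual gives
$$\operatorname{dist}(g,\mathcal A)\ge c\min_{a\text{ affine}}\|g-a\|_{L^2(Q)}-Ch\operatorname{Lip}(g).\tag{6}$$

The next lemma is a standard perturbation bound for classical scaling; compare Arias-Castro et al. (2020).

**Lemma 7.** *Let $Y\in\mathbb R^{N\times m}$ have centered rows $y_j$, with $|y_j|\le Cr$ and $Y^TY\succeq cNr^2I$. Suppose $|D_{jl}-|y_j-y_l|^2|\le\epsilon r^2$, with $\epsilon$ small. Let $U,\Lambda$ be the top $m$ eigenpairs of $G=-\frac12\Pi D\Pi$, and let $t_j$ be the rows of $U\Lambda^{1/2}$. Then:*

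1. *The top $m$ eigenvalues of $G$ are at least $cNr^2$. The others are at most $N\epsilon r^2$ in absolute value.*
2. *There is an orthogonal $O$ with $\max_j|t_j-Oy_j|\le C\epsilon r$.*
3. *The projections onto the column spaces of $U$ and $Y$ differ by at most $C\epsilon$ in operator norm.*

*Proof.* Write $G=YY^T+E$. The entries of $E$ are at most $2\epsilon r^2$ in absolute value, and its operator norm is at most $N\epsilon r^2/2$. Weyl's inequality gives the first claim.

Put $M=\Lambda^{-1/2}U^TY$. Then
$$t_j=\Lambda^{-1/2}U^TGe_j=My_j+O(\epsilon r),$$
and $MM^T=I-\Lambda^{-1/2}U^TEU\Lambda^{-1/2}=I+O(\epsilon)$. Taking $O$ to be the polar factor of $M$ gives the second claim.

Thus $U\Lambda^{1/2}$ is within $C\epsilon r\sqrt N$ of $YO^T$, whose smallest singular value is at least $cr\sqrt N$. The third claim follows. ∎

By (3), the lemma applies to each neighborhood with $r=h$. By (5), it applies to the whole design with $r=1$.

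## B. Flat manifolds with prescribed local distances

As in Nash (1954), we shrink the cube slightly and restore its length by oscillating in extra dimensions. The oscillation is chosen so that its direction at each design point can be set freely.

**Lemma 8.** *Let $z_1,\dots,z_n\in Q$ have mutual distances at least $\eta$, where $\eta\le h$. Suppose that no ball of radius $4h$ contains more than $N$ of them. Let $D$ be symmetric and satisfy (1) for all pairs with $|z_j-z_l|\le4h$. Put $\sigma^2=N\epsilon h^2$ and assume $\sigma\le c\eta$.*

*Then there are $\theta\le C\sigma^2/\eta^2\le1/2$ and a smooth isometric embedding $\phi:Q\to\mathbb R^d$, with curvature at most $C\sigma/\eta^2$ and $d\le C(h/\eta)^{2m}$, such that*
$$|\phi(z_j)-\phi(z_l)|^2=(1-\theta)D_{jl}+2\sigma^2\qquad\text{if }0<|z_j-z_l|\le4h,\tag{7}$$
*and $|\phi(z)-\phi(z')|^2\ge(1-\theta)|z-z'|^2$ for all $z,z'$.*

*Proof.* **A curve.** Let $g(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $g(t)=0$ otherwise. Normalize the sequence $(g(t-\nu))_{\nu\in\mathbb Z}$ to have unit length. The resulting curve has nonzero velocity, because $g$ is strictly log-concave on $(-2,2)$ and so the ratio of two consecutive nonzero coordinates has nonzero derivative. Its speed is 1-periodic.

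Reparametrize the curve to have constant speed $v$, fixing the integers. We obtain a smooth curve $\gamma$ on the unit sphere, with bounded second derivative, whose $\nu$-th coordinate is supported in $[\nu-2,\nu+2]$.

**A flat oscillation.** Put $s=\eta/(10\sqrt m)$ and
$$b(z)=\bigotimes_{a=1}^m\gamma(e_a\cdot z/s).$$
Only finitely many coordinates are nonzero on $Q$. Since $\gamma\cdot\gamma'=0$,
$$|b|=1,\qquad\nabla b^T\nabla b=(v/s)^2I,\qquad|\nabla^2b|\le C/\eta^2.$$
Each coordinate of $b$ has support of diameter $0.4\eta$. So $\chi_j(z)=b(z)\cdot b(z_j)$ is supported within $0.4\eta$ of $z_j$, and these supports are disjoint. Set $\theta=\sigma^2v^2/s^2$.

**Directions at the design points.** For $0<|z_j-z_l|\le4h$, put
$$M_{jl}=-\frac{1-\theta}{2\sigma^2}\big(D_{jl}-|z_j-z_l|^2\big).$$
Then $\sum_l|M_{jl}|\le1/2$. We construct unit vectors $u_j$ with $u_j\cdot u_l=M_{jl}$. Give each such pair its own coordinate, in which $u_j$ and $u_l$ have entries $\sqrt{|M_{jl}|}$ and $\operatorname{sign}(M_{jl})\sqrt{|M_{jl}|}$. Give each $j$ one further coordinate to make $|u_j|=1$.

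Define
$$\Psi(z)=\Big(b(z)-\sum_j\chi_j(z)b(z_j),\ \sum_j\chi_j(z)u_j\Big),\qquad\phi(z)=\big(\sqrt{1-\theta}\,z,\ \sigma\Psi(z)\big).$$
Near any point at most one $\chi_j$ is nonzero, so $\Psi$ is locally the image of $b$ under a linear isometry. Hence $\phi$ is isometric and has curvature at most $C\sigma/\eta^2$. Since $\Psi(z_j)=(0,u_j)$, equation (7) holds. The first block of $\phi$ gives the lower bound on distances.

**The ambient dimension.** Each coordinate of $\Psi$ has support of diameter at most $5h$, and at most $C(h/\eta)^{2m}$ supports meet any ball of radius $10h$. Color the coordinates greedily with $C(h/\eta)^{2m}$ colors, so that supports of the same color are more than $4h$ apart. Replace each color class by its sum. This preserves the metric, the curvature bound, and the distance between the images of any two points within $4h$ of each other. ∎

The lower bound on distances excludes short circuits. By (7), passing from $D$ to the point cloud replaces each local matrix $G_i$ by
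$$(1-\theta)G_i+\sigma^2\Pi.\tag{8}$$
This leaves the spaces $\mathcal T_i$ unchanged.

## C. Proof of Theorem 1

Write points of $\mathbb R^m$ as $x=(x_1,x')$. For a small constant $c_0$, put
$$\delta=\frac h{\sqrt{K^2+1/2}},\qquad\eta=\frac\delta{40K},\qquad\alpha=c_0\kappa^2hK^{-m-12}.$$

**Step 1: the design.** Let $\mathbb L=\delta\mathbb Z^m\cap[-1+\delta,1-\delta]^m$ and $B=\{j\in\delta\mathbb Z^m:|j|<h\}$. Squared lattice distances are integer multiples of $\delta^2$. Thus every lattice distance differs from $h$ by at least $\delta/(5K)=8\eta$.

Each site $\bar x\in\mathbb L$ carries two *labels* $x=\bar x+s\eta e_1$, with $s=\pm1$. Fix a nonzero smooth function $\beta$ supported in $[-\frac12,\frac12]^{m-1}$. The design point with label $x$ is
$$z(x)=\big(x_1+\alpha\beta(x'),\ x'-\alpha x_1\nabla\beta(x')\big).$$
Since $\eta\asymp h/K^2$, we have $|z(x)-x|\le C\alpha\le\eta/4$. The design therefore lies in $Q$, is $\eta$-separated, and has covering radius $O(\delta)$. It is regular when $K\ge K_0(m)$.

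Our false coordinate is $f(x)=x_1$. It equals the first true coordinate minus $\alpha\beta(x')$. The function $\beta$ is not affine, and its values at $x'$ and $z(x)'$ differ by $O(\alpha)$. So (6) gives
$$\operatorname{dist}(f,\mathcal A)\ge c\alpha,\qquad\|f\|\le1.\tag{9}$$
By (2), it remains to build a point cloud on which $f$ is locally affine.

**Step 2: an operator that removes regression slopes.** For a function $H$ on $\delta\mathbb Z^m$, define a function on labels by
$$(JH)(\bar x+s\eta e_1)=\frac1{|B|}\sum_{j\in B}\Big(1-\frac{sj_1}\eta\Big)H(\bar x+j).$$
The reflection symmetries of $B$ show that $J$ fixes constants and maps $p\mapsto p'$ to $x\mapsto x'$. The absolute values of its coefficients sum to at most $CK^2$.

Suppose $\bar x+B\subset\mathbb L$. Summing over the labels $y$ with $\bar y\in\bar x+B$ gives, for every $H$,
$$\sum_y(y_1-\bar x_1)(JH)(y)=\frac2{|B|}\sum_{i,j\in B}(i_1-j_1)H(\bar x+i+j)=0.\tag{10}$$
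The first equality uses $\sum_{s=\pm1}(i_1+s\eta)(1-sj_1/\eta)=2(i_1-j_1)$. The second follows by exchanging $i$ and $j$.

**Step 3: the distances.** Let $T(t)$ be the point of $[-1+4h,1-4h]$ nearest to $t$. Put $w_t(p')=p'-\alpha t\nabla\beta(p')$ and
$$W(p,q)=|w_t(p')-w_t(q')|^2,\qquad t=T\big(\tfrac{p_1+q_1}2\big).$$
Let $W^J$ be obtained by applying $J$ in both variables, and define
$$D(x,y)=(x_1-y_1)^2+W^J(x,y)-\tfrac12W^J(x,x)-\tfrac12W^J(y,y).$$
This is symmetric and vanishes on the diagonal.

Suppose that, on all sites entering this formula, the kernel has the form $|w(p)-w(q)|^2$ for a single map $w$. Expanding the square and using $J1=1$ then gives
$$D(x,y)=(x_1-y_1)^2+|Jw(x)-Jw(y)|^2.\tag{11}$$

Now let $|x-y|\le5h$ and $A=I-\alpha x_1\nabla^2\beta(x')$. For $p,q$ within $7h$ of $x$ we have $|t-x_1|\le Ch$. Taylor's theorem gives
$$W(p,q)=|A(p'-q')|^2+O(\alpha h^3).$$
Apply (11) to the main term and the coefficient bound for $J$ to the remainder. The result is
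$$D(x,y)=(x_1-y_1)^2+|A(x'-y')|^2+O(K^4\alpha h^3).$$
On the other hand,
$$\nabla z(x)=\begin{pmatrix}1&\alpha\nabla\beta^T\\-\alpha\nabla\beta&A\end{pmatrix},\qquad\nabla z^T\nabla z=\begin{pmatrix}1&0\\0&A^2\end{pmatrix}+O(\alpha^2).$$
Since $|\nabla^2z|\le C\alpha$ and $\alpha\le h$, the same expansion holds for $|z(x)-z(y)|^2$. Thus $D$ satisfies (1) with $\epsilon=CK^4\alpha h$.

**Step 4: the point cloud.** Apply Lemma 8 with $N=CK^m$. Then
$$\sigma^2=CK^{m+4}\alpha h^3\le Cc_0\kappa^2\eta^4.$$
For small $c_0$, the curvature is at most $\kappa$. Also $d\le CK^{4m}$ and $\theta\le Cc_0\eta^2$.

For pairs within $4h$, equation (7) shows that ambient and true squared distances differ by $O(\eta^2h^2)$. So the ambient distance is within $\eta$ of $|z(x)-z(y)|$, and within $4\eta$ of $|\bar x-\bar y|$. More distant pairs are not neighbors. By the margin $8\eta$ from Step 1,
$$\mathcal N_x=\{y:\bar y\in(\bar x+B)\cap\mathbb L\}.$$
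By (8), we may compute $\mathcal T_x$ from $G=-\frac12\Pi D_{\mathcal N_x}\Pi$.

**Step 5: interior neighborhoods.** Suppose $\bar x+B\subset\mathbb L$, and put $v(y)=y_1-\bar x_1$ on $\mathcal N_x$. This vector sums to zero. For fixed $u\in\mathcal N_x$, the function $W^J(u,\cdot)$ lies in the range of $J$. Hence (10) gives
$$\sum_yD(u,y)v(y)=-2|v|^2v(u)+\text{a constant independent of }u.$$
Thus $Gv=|v|^2v$. Since $|v|^2\ge c|\mathcal N_x|h^2$, Lemma 7 places $v$ in the top $m$-dimensional eigenspace. So $f_{\mathcal N_x}\in\mathcal T_x$.

**Step 6: boundary neighborhoods.** Otherwise $|\bar x_b|>1-2h$ for some coordinate $b$. Every site $p$ entering $D_{\mathcal N_x}$ is within $2h$ of $\bar x$. So $|p_b|>1-4h$, with a common sign.

If $b\ge2$, then $\nabla\beta$ vanishes at all these sites. If $b=1$, then $t$ is constant on them. In either case (11) holds throughout $\mathcal N_x$, with a single map $w$ into $\mathbb R^{m-1}$. Therefore $G$ is the centered Gram matrix of the points $(y_1,Jw(y))\in\mathbb R^m$. By Lemma 7 its rank is exactly $m$. Its range contains the centered first coordinate, so again $f_{\mathcal N_x}\in\mathcal T_x$.

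Hence $f$ is locally affine, and (2) and (9) prove the theorem. ∎

## D. Proofs of Theorem 2 and Corollary 3

In this appendix, $(x,y)$ denotes the first two coordinates of a point. Let $R\ge4$, and let $(r,\vartheta)$ be polar coordinates about $(-R,0)$. On $[-2,2]^2$ the forms $dr$ and $\omega_0=r\,d\vartheta$ are orthonormal. The obstruction to using them as coordinate differentials is
$$\mu=d\omega_0=r^{-1}\,dx\wedge dy,\qquad|\mu|\le2/R.$$

**Moving the obstruction into the holes.** Choose a smooth nondecreasing $S$ with $S(0)=0$, $S(t+\ell)=S(t)+\ell$ and $|S'|\le C$, such that $S'$ vanishes outside $\ell\mathbb Z+(3\ell/8,5\ell/8)$. Put $\mathbf S(x,y)=(S(x),S(y))$ and $H_s=(1-s)\,\mathrm{id}+s\mathbf S$. On $[-\frac32,\frac32]^2$, define a 1-form by
$$(\omega_1)_p(v)=\int_0^1\mu_{H_s(p)}\big(\mathbf S(p)-p,\ \nabla H_s(p)v\big)\,ds.$$
Then $|\omega_1|\le Ch/R$. Since $\mu$ is closed, the homotopy formula gives $d\omega_1=\mathbf S^*\mu-\mu$. Hence $\omega=\omega_0+\omega_1$ satisfies
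$$d\omega=\frac{S'(x)S'(y)}{r\circ\mathbf S}\,dx\wedge dy.$$
This is supported in the central squares of side $\ell/4$, which lie at distance at least $\ell/8>2h$ from $Q_h$.

**The distances.** Regard $r$ and $\omega$ as independent of the remaining coordinates. Define
$$D_{jl}=\big(r(z_j)-r(z_l)\big)^2+\Big(\int_{[z_j,z_l]}\omega\Big)^2+\sum_{b\ge3}\big(e_b\cdot(z_j-z_l)\big)^2.$$
Along a segment of length at most $4h$, the pair $(dr,\omega)$ is within $Ch/R$ of a constant orthonormal pair. Therefore
$$\big|D_{jl}-|z_j-z_l|^2\big|\le Ch^3/R.$$
Taking $R=\max(4,Ch/\epsilon)$ gives (1).

On the ball $B(z_i,2h)$ the form $\omega$ is closed, so $\omega=dw_i$ there. On that ball, $D$ is the squared distance matrix of the image of the design under
$$z\mapsto\big(r(z)-R,\ w_i(z),\ e_3\cdot z,\dots,e_m\cdot z\big).$$
This proves the first property. The distortion is $O(h)$ whatever the value of $\epsilon$, so each $G_i$ has rank exactly $m$ by Lemma 7. It follows that $f=r-R$ is locally affine.

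**The error.** Let $g=R(f-x)$. Its gradient is $R(\cos\vartheta-1,\sin\vartheta)$, which is bounded on $Q$ uniformly in $R$. Also,
$$\partial_y^2g=R(x+R)^2/r^3\ge c.$$
Fix a nonzero smooth $\varphi\ge0$ supported in the interior of $Q$. For every affine $a$,
$$\int_Q(g-a)\,\partial_y^2\varphi=\int_Q\varphi\,\partial_y^2g\ge c.$$
So $\|g-a\|_{L^2(Q)}\ge c$, and (6) gives $\operatorname{dist}(f,\mathcal A)\ge c/R$. Since $\|f\|\le C$, inequality (2) proves Theorem 2. ∎

For Corollary 3, take $\epsilon=c_0\kappa^2h^2K^{-m-4}$ in this construction. Apply Lemma 8 with $\eta=h/K$ and $N=CK^m$. Then $\sigma^2\le Cc_0\kappa^2\eta^4$. Since $\kappa\eta\le1$, a small $c_0$ ensures both $\sigma\le c\eta$ and curvature at most $\kappa$. The resulting neighborhoods lie in the balls $B(z_i,2h)$. By (8), $f$ remains locally affine, and the bound follows. ∎

## E. Proof of Theorem 4

We use the net $\mathcal G$ and the sets $B_q$ of Appendix A.

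**Lemma 9.** *Given $f\in\mathbb R^n$ and affine functions $a_q$, $q\in\mathcal G$, put*
$$r_q^2=\frac1k\sum_{j\in B_q}(f_j-a_q(z_j))^2,\qquad R_q^2=\sum_{q'\in\mathcal G:\,|q'-q|\le Ch}r_{q'}^2.$$
*Then $\|a_{q'}-a_q\|_q\le CR_q$ whenever $|q'-q|\le17h$. Moreover, there is a smooth $F$ on $Q$ such that*
$$|F-a_q|+h|\nabla F-\nabla a_q|+h^2|\nabla^2F|\le CR_q\quad\text{on }B(q,8h)\cap Q.$$

*Proof.* If $|q-q'|\le h/8$, the design points within $h/8$ of $q$ belong to $B_q\cap B_{q'}$. So (3) gives $\|a_q-a_{q'}\|_q\le C(r_q+r_{q'})$.

Two points of $\mathcal G$ within $17h$ of each other are joined by a path in $\Omega$ of length at most $Ch$, going around any holes. They are therefore joined by a chain in $\mathcal G$ with a bounded number of steps, each of length at most $h/8$. Summing along the chain gives the first claim.

Take a smooth partition of unity $\psi_q$ on $Q$, with $\psi_q$ supported in $B(q,9h)$ and $|\nabla^s\psi_q|\le Ch^{-s}$ for $s\le2$. Put $F=\sum_q\psi_qa_q$. The second claim follows from $F-a_q=\sum_{q'}\psi_{q'}(a_{q'}-a_q)$. ∎

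We may assume $\epsilon\le ch$, since the error never exceeds one. Let $P_i$ project onto the centered true coordinates on $\mathcal N_i$, and put $\hat P_i=U_iU_i^T$. Define
$$e(f)^2=\frac1{nkh^4}\sum_i|(I-P_i)\Pi f_{\mathcal N_i}|^2,$$
and define $\hat e(f)$ in the same way with $\hat P_i$. The LTSA quadratic form is a multiple of $\hat e^2$.

**Coercivity.** Let $a_q$ be the least squares affine fit to $f$ on $B_q$. For $i\in B_q$ we have $B_q\subset\mathcal N_i$, so $kr_q^2\le|(I-P_i)\Pi f_{\mathcal N_i}|^2$. Averaging over $i\in B_q$ and summing over $q$ gives
$$h^m\sum_qR_q^2\le Ch^4e(f)^2.$$
By Lemma 9, $\int_Q|\nabla^2F|^2\le Ce(f)^2$. The Poincaré inequality on $Q$ then provides an affine $a$ with $\|F-a\|_{H^1(Q)}\le Ce(f)$.

On $B(q,h)\cap Q$, write $a_q-a=(F-a)-(F-a_q)$. Integrate the squares of this function and of its gradient, and sum over $q$. We obtain
$$h^m\sum_q\big(\|a_q-a\|_q^2+|\nabla a_q-\nabla a|^2\big)\le Ce(f)^2.\tag{12}$$
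Consequently,
$$\operatorname{dist}(f,\mathcal A)^2\le\|f-a\|^2\le Ch^m\sum_q\big(r_q^2+\|a_q-a\|_q^2\big)\le Ce(f)^2.\tag{13}$$

**Perturbation.** By (5) and (13), $|\nabla a|\le C(\|f\|+e(f))$. If $i\in B_q$, then $\mathcal N_i$ is covered by the sets $B_{q'}$ with $|q'-q|\le3h$. Lemma 9 therefore gives
$$|\Pi f_{\mathcal N_i}|^2\le Ck\big(R_q^2+h^2|\nabla a_q|^2\big).$$
Summing over $i$ and using (12),
$$\frac1{nk}\sum_i|\Pi f_{\mathcal N_i}|^2\le Ch^2\big(e(f)^2+\|f\|^2\big).$$
By Lemma 7, $\hat P_i-P_i$ has operator norm at most $C\epsilon$. Hence
$$|\hat e(f)-e(f)|\le C\frac\epsilon h\big(e(f)+\|f\|\big).\tag{14}$$

On the $(m+1)$-dimensional space $\mathcal A$ we have $e=0$, so $\hat e(f)\le C(\epsilon/h)\|f\|$ there. By the min–max principle, the same bound holds on the LTSA output $\hat{\mathcal A}$. For $f\in\hat{\mathcal A}$, inequality (14) and $\epsilon\le ch$ now give $e(f)\le C(\epsilon/h)\|f\|$. Inequality (13) completes the proof. ∎

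## F. Proofs of Theorem 5 and Corollary 6

By Lemma 7,
$$t_{ij}=O_i(z_j-\bar z_i)+O(\epsilon h),$$
where $O_i$ is orthogonal and $\bar z_i$ is the mean of the design over $\mathcal N_i$. So for $C_1$ large and every unit vector $u$, the vector $(u\cdot z_j)_j$ belongs to $\mathcal F$. This gives $\hat d_{jl}\ge|z_j-z_l|$.

Conversely, let $f\in\mathcal F$. For each $q\in\mathcal G$, choose $i\in B_q$ and put $a_q(z)=s_i+\xi_i\cdot O_i(z-\bar z_i)$. Then $|\nabla a_q|\le1$, and $|f_j-a_q(z_j)|\le C\epsilon h$ for $j\in B_q$. Lemma 9 gives a function $F$ with
$$|\nabla F|\le1+C\epsilon\ \text{ on }Q,\qquad\max_j|f_j-F(z_j)|\le C\epsilon h.$$
Since $Q$ is convex, $f_j-f_l\le|z_j-z_l|+C\epsilon$.

Thus $\big|\hat d_{jl}^{\,2}-|z_j-z_l|^2\big|\le C\epsilon$ for all pairs. The matrix $\hat d$ is symmetric because $\mathcal F=-\mathcal F$. Lemma 7 with $r=1$ proves Theorem 5. ∎

Theorems 1, 4 and 5 give all of Corollary 6 except the lower bound for unrestricted methods. For that we use two surfaces through the same points, following the approach of Arias-Castro & Chau (2020).

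Take $\mathbb L$ and $\delta$ from Appendix C with $K=K_0$. The first problem has design $\mathbb L$ and the planar embedding in $\mathbb R^{m+1}$.

For the second problem, let $\psi$ be a nonzero smooth function that vanishes on $(-\infty,0]$ and near the integers, and is 1-periodic on $[0,\infty)$. Replace the first coordinate axis by the graph of $t\mapsto c\kappa\delta^2\psi(t/\delta)$, parametrized by arclength. This gives an isometric embedding with curvature at most $\kappa$, with no short circuits, through the same data points.

Each lattice interval on the positive half-axis now has length $(1+\tau)\delta$, where $\tau\asymp\kappa^2\delta^2$. The second design is therefore
$$\{x+\tau\max(x_1,0)e_1:x\in\mathbb L\}.$$
It lies in $Q$ and is regular, because $\tau\le\delta$. By (6), the two spaces of affine functions make an angle at least $c\tau$. The data are identical, so any method has error at least $c\tau\asymp\kappa^2h^2$ on one of the two problems. ∎
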